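# A fill-in lower bound for convex cones of transport maps with concave log-likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The g-flat models of Sei (2006) need no normalizing constant and have a concave log-likelihood, but they do not describe conditional independence. We determine how far this can be repaired by replacing gradient maps with other maps. Consider any convex class of $\mathrm{C}^2$ transport maps to the standard normal distribution that has a concave log-likelihood and is closed under $g\mapsto ag+b$ ($a>0$). Suppose that it approximates every member of a normal graphical model on $m$ variables with uniformly bounded Kullback–Leibler error. We prove that its dimension is at least $2m$ plus the number of edges of a smallest chordal completion of the graph. This bound is attained for every graph. We also prove that the class can keep all the conditional independence relations of the graph only if the graph is chordal. No triangularity, symmetry or invariance of the maps is assumed.

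Keywords: chordal graph, conditional independence, fill-in, g-flat model, transport map, treewidth.

## 1 Introduction

This paper gives lower bounds for statistical models that are parametrized linearly by a transformation of the data.

Let us begin with three variables. A diffeomorphism $g$ defines the distribution of $X$ by the requirement that $g(X)$ be standard normal. Sei (2006) takes $g$ to be the gradient of a convex function and lets it range over a convex set. The resulting g-flat models have five of the six properties in his Table 1. The exception is conditional independence, which is a nonlinear constraint on gradient maps. For the independence of $X_1$ and $X_3$ given $X_2$ there is a simple remedy. We use instead the triangular maps
$$g(x)=\bigl(g_1(x_1),\ g_2(x_1,x_2),\ g_3(x_2,x_3)\bigr),\qquad \partial_jg_j>0 .$$
They form a convex cone, the log-likelihood is concave on it, and the conditional independence holds automatically.

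The remedy fails for four variables on a cycle, where triangular maps need an additional edge. For a general graph they need a chordal completion, whose additional edges are called fill-in. But gradient maps and triangular maps are only two choices among many. Can some other convex class keep the advantages of the g-flat model and avoid the fill-in, or at least reduce it?

We show that it cannot. The assumptions are that the maps are $\mathrm{C}^2$ and that two of Sei's properties are kept: the log-likelihood is concave, and the class contains its conic extension. If such a class approximates the whole normal graphical model with bounded Kullback–Leibler error, then it has at least as many parameters as the best sparse triangular class. On an expander graph, a model with $\mathrm{O}(m)$ parameters therefore requires order $m^2$ of them. If the error is below $(\log 2)/2$, all the edges of a chordal completion must also occur as interactions in the class.

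Earlier results concern maps or matrices of a prescribed shape. The relation between chordal graphs and the zeros of Cholesky factors is classical (Rose, Tarjan & Lueker 1976; Wermuth 1980; Paulsen, Power & Smith 1989). Marzouk et al. (2016) described the convex estimation problem for nonlinear triangular maps, and Spantini, Bigoni & Marzouk (2018) derived their sparsity from the Markov graph. Drton & Yu (2010) studied rectangular factors whose columns are supported on cliques, and showed that these parametrize the whole sparse semidefinite cone only for chordal graphs. In our setting no zero pattern is prescribed, and a normal distribution may be represented by a nonlinear map. One step of our proof takes its idea from Carlier, Galichon & Santambrogio (2010), who showed that optimal transport maps tend to a triangular map when the coordinates receive widely separated weights. We prove a matrix version of this degeneration using only the concavity of the log-determinant.

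The main theorem and examples are in Section 2. Section 3 reduces the problem to a cone of matrices, and Section 4 makes the cone triangular. The bounds are derived in Section 5. Section 6 discusses the assumptions.

## 2 Flat classes and conditional independence

### 2.1 Definition and the main theorem

Let $\phi$ be the standard normal density on $\mathbb{R}^m$. For a diffeomorphism $g$ of $\mathbb{R}^m$ whose Jacobian matrix $Dg=(\partial_jg_i)$ has positive determinant, put
$$p[g](x)=\phi(g(x))\det Dg(x).$$
This is a probability density.

**Definition 1** (concave flat class)**.** A nonempty convex set $\mathscr{G}$ of $\mathrm{C}^2$ diffeomorphisms of $\mathbb{R}^m$ with $\det Dg>0$ is a *concave flat class* if

(a) $g\mapsto\log p[g](x)$ is concave on $\mathscr{G}$ for each $x$, and

(b) $ag+b\in\mathscr{G}$ for all $g\in\mathscr{G}$, $a>0$ and $b\in\mathbb{R}^m$.

Its dimension $\dim\mathscr{G}$ is that of its linear span, and may be infinite. Its *interaction graph* $H$ has vertices $1,\dots,m$. Distinct vertices $i,j$ are non-adjacent in $H$ if and only if $X_i$ and $X_j$ are conditionally independent given the other variables under every $p[g]$, $g\in\mathscr{G}$. □

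The conic extension of a g-flat model is a concave flat class whenever its potentials are $\mathrm{C}^3$ with positive definite Hessians (Sei 2006, Section 3.1).

Let $\Gamma$ be a graph on $\{1,\dots,m\}$ and let $\#\Gamma$ be its number of edges. A graph is *chordal* if every cycle of length at least four has a chord. A *chordal completion* of $\Gamma$ is a chordal graph on the same vertices that contains $\Gamma$. The *treewidth* $\mathrm{tw}(\Gamma)$ is the least possible size of the largest clique of a chordal completion, minus one.

Let $\mathrm{Sym}_+(\Gamma)$ be the set of positive definite matrices $Q$ with $Q_{ij}=0$ for all distinct non-adjacent $i,j$. The normal graphical model is
$$\mathcal{N}(\Gamma)=\{N(\mu,Q^{-1})\mid \mu\in\mathbb{R}^m,\ Q\in\mathrm{Sym}_+(\Gamma)\}.$$
It has $2m+\#\Gamma$ parameters. With $\mathrm{KL}(q\|p)=\int q\log(q/p)$, define the approximation error
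$$\delta(\mathscr{G},\Gamma)=\sup_{q\in\mathcal{N}(\Gamma)}\ \inf_{g\in\mathscr{G}}\ \mathrm{KL}(q\,\|\,p[g]).$$
It is zero if the class represents every member of $\mathcal{N}(\Gamma)$.

**Theorem 2.** Let $\mathscr{G}$ be a concave flat class with interaction graph $H$. Assume that $\delta=\delta(\mathscr{G},\Gamma)$ is finite. Then there is a chordal completion $\Gamma^+$ of $\Gamma$ such that the following hold.

(i) $\dim\mathscr{G}\ge 2m+\#\Gamma^+$.

(ii) In every clique of $\Gamma^+$, any set of vertices that are pairwise non-adjacent in $H$ has at most $\exp(2\delta)$ elements. In particular, $\Gamma^+\subset H$ if $\delta<(\log2)/2$.

(iii) Every cycle of $\Gamma$ of length at least four has a chord in $H$. □

The proof occupies Sections 3–5.

### 2.2 Examples and consequences

The following known construction shows that (i) is sharp.

**Example 1** (Sparse triangular maps)**.** Let $\Gamma^+$ be a chordal completion of $\Gamma$. Number the vertices so that the set $\mathrm{pa}(j)$ of smaller neighbours of each vertex $j$ is a clique. Consider the $\mathrm{C}^2$ maps $g$ such that $g_j$ depends only on $(x_j,x_{\mathrm{pa}(j)})$, $\partial_jg_j>0$, and $g_j\to\pm\infty$ as $x_j\to\pm\infty$. Then
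$$\log p[g]=\sum_{j=1}^m\Bigl(-\frac{g_j^2}{2}+\log\partial_jg_j\Bigr)+\text{const}.$$
Each term is concave in $g$ and involves only the variables of one clique. Hence these maps form a concave flat class with $H\subset\Gamma^+$.

A positive density that is Markov with respect to $\Gamma^+$ equals $\prod_jp(x_j|x_{\mathrm{pa}(j)})$ (see Lauritzen 1996). It is represented by the conditional quantile transformation of Rosenblatt (1952), which lies in the class whenever it is $\mathrm{C}^2$. For a normal density this transformation is affine. The affine members thus form a concave flat class of dimension $2m+\#\Gamma^+$ with $\delta=0$. □

**Corollary 3.** Let $\Gamma$ be any graph.

(i) The least dimension of a concave flat class with $\delta(\mathscr{G},\Gamma)<\infty$ is $2m+\min\#\Gamma^+$, where the minimum is over chordal completions. It is attained with $\delta=0$.

(ii) A concave flat class with $H\subset\Gamma$ and $\delta(\mathscr{G},\Gamma)<\infty$ exists if and only if $\Gamma$ is chordal.

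(iii) If the interaction graph of a concave flat class has maximum degree $r$, then
$$\delta(\mathscr{G},\Gamma)\ge\frac12\log\frac{\mathrm{tw}(\Gamma)+1}{r+1}.$$

*Proof.* The first two statements follow from Theorem 2 (i), (iii) and Example 1. For the last, we may assume $\delta<\infty$. The graph $\Gamma^+$ has a clique of size $\mathrm{tw}(\Gamma)+1$. Greedy selection finds in it at least $(\mathrm{tw}(\Gamma)+1)/(r+1)$ vertices that are pairwise non-adjacent in $H$. Apply Theorem 2 (ii). □

**Example 2** (Sparse graphs)**.** A smallest chordal completion of the $m$-cycle has $2m-3$ edges. For the square grid with $m$ vertices the number is of order $m\log m$ (Chung & Mumford 1994). Bounded-degree expanders have treewidth of order $m$ (Grohe & Marx 2009), so their completions have order $m^2$ edges. Table 1 lists the resulting dimensions. □

Table 1: Numbers of parameters.

| Graph $\Gamma$ | $\mathcal{N}(\Gamma)$ | Smallest concave flat class with $\delta<\infty$ |
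|---|---|---|
| path | $3m-1$ | $3m-1$ |
| cycle | $3m$ | $4m-3$ |
| square grid | order $m$ | order $m\log m$ |
| bounded-degree expander | order $m$ | order $m^2$ |

For gradient maps and zero error, even a path costs as much as the complete graph. The next statement is proved in Subsection 5.3.

**Proposition 4.** Let $\Gamma$ be connected. Let $\mathscr{G}$ be a concave flat class that consists of gradients of convex functions and satisfies $\delta(\mathscr{G},\Gamma)=0$. Then $\dim\mathscr{G}\ge m(m+3)/2$ and $H$ is the complete graph. □

## 3 Reduction to a cone of matrices

From now on $\mathscr{G}$, $\Gamma$, $H$ and $\delta<\infty$ are as in Theorem 2. Matrices are $m\times m$, with inner product $\mathrm{tr}(A^\top B)$ and norm $|A|$. The standard basis of $\mathbb{R}^m$ is $e_1,\dots,e_m$. Put
$$d(W)=\tfrac12(|W|^2-m)-\log\det W$$
if $\det W>0$, and $d(W)=\infty$ otherwise. Writing $d$ in terms of singular values shows that $\{W\mid d(W)\le\delta\}$ is a compact set of invertible matrices. It also shows that $d\geq 0$, with equality only for rotations.

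**Definition 5** (admissible cone)**.** A closed convex cone $C$ of matrices is *admissible* if the following hold.

(A1) The determinant is nonnegative on $C$, and $\det(tA+(1-t)B)\ge(\det A)^t(\det B)^{1-t}$ for $A,B\in C$ and $0<t<1$.

(A2) If $i\neq j$ are non-adjacent in $H$, then $Ae_i\perp Ae_j$ for all $A\in C$.

(A3) For every $R$ with $\det R>0$ and $R^\top R\in\mathrm{Sym}_+(\Gamma)$, there is $W$ with $d(W)\le\delta$ and $WR\in C$. □

A convex cone has interior points in its span. Hence a polynomial identity on the cone, such as (A2), holds on the span.

### 3.1 The Jacobian matrices at a point

Let $K_x=\{Dg(x)\mid g\in\mathscr{G}\}$ and let $L_x$ be its span. The set $K_x$ is convex and closed under positive scaling.

**Lemma 6.** The function $\log\det$ is concave on $K_x$. The orthogonality in (A2) holds on $L_x$, and $\dim L_x\le\dim\mathscr{G}-m$.

*Proof.* Up to a constant, $\log\det Dg(x)$ is the limit as $a\to0$ of $\log p[ag](x)-m\log a$, which is concave in $g$. This proves the first statement.

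Let $i\ne j$ be non-adjacent in $H$. Each $\log p[g]$ is the sum of a function free of $x_i$ and a function free of $x_j$. The same is then true of
$$\log\frac{p[g]}{p[g+b]}=b^\top g+\frac{|b|^2}{2}\qquad\text{and}\qquad\log\frac{p[g]}{p[2g]}=\frac32|g|^2-m\log2 .$$
Thus $\partial_i\partial_jg=0$ and $\partial_i\partial_j|g|^2=0$, which give $(\partial_ig)^\top\partial_jg=0$.

Finally, the span of $\mathscr{G}$ contains the constant maps, and these lie in the kernel of $g\mapsto Dg(x)$. □

Concavity gives the tangent inequality
$$\log\det A\le\log\det M+\mathrm{tr}(M^{-1}A)-m,\qquad A,M\in K_x. \tag{1}$$
Replacing $A$ by $aA$ and letting $a\to\infty$, we obtain
$$\mathrm{tr}(M^{-1}A)>0,\qquad A,M\in K_x. \tag{2}$$

Some directions may not affect the determinant, as happens with the off-diagonal entries of a triangular matrix. To separate them, define
$$N_x=\{B\in L_x\mid \mathrm{tr}(M^{-1}B)=0\text{ for all }M\in K_x\}.$$
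The derivative of $\det$ in a direction $B\in N_x$ is a polynomial that vanishes on $K_x$, and hence on $L_x$. Therefore
$$\det(A+B)=\det A,\qquad A\in L_x,\ B\in N_x. \tag{3}$$

Let $C_x$ be the closure of $K_x+N_x$. It is a closed convex cone with span $L_x$, and it satisfies (A1) and (A2) by Lemma 6 and (3). Let $P_x$ and $\Pi_x$ be the orthogonal projections onto $L_x$ and $L_x\cap N_x^\perp$, respectively. Note that $\Pi_xK_x\subset C_x$.

The next lemma provides a point near which these objects vary regularly. It is proved in Appendix A.

**Lemma 7.** There are a point $x_0$, maps $h_1,\dots,h_r\in\mathscr{G}$, a constant $c$, and a function $\eta$ with $\eta(x)\to0$ as $x\to x_0$, such that the following hold in a neighbourhood of $x_0$.

(i) $P_x$ and $\Pi_x$ are $\mathrm{C}^1$ in $x$.

(ii) $|\Pi_xA|\le c\sum_{k=1}^r\mathrm{tr}(Dh_k(x)^{-1}A)$ for all $A\in K_x$.

(iii) $\mathrm{dist}(B,C_{x_0})\le\eta(x)|B|$ for all $B\in C_x$. □

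### 3.2 Averaging near the point

We will use normal distributions concentrated near $x_0$. The maps that approximate them may oscillate, so we average their Jacobian matrices.

**Lemma 8.** Let $g_n\in\mathscr{G}$, let $\epsilon_n\downarrow0$, and put $u_n(z)=g_n(x_0+\epsilon_nz)$. Assume that $u_n\to u$ weakly in $L^2$ on every compact set. Let $w$ be a smooth probability density with compact support, and put $\bar A=-\int u\,(\nabla w)^\top\mathrm{d}z$. Then $\bar A\in C_{x_0}$ and
$$\beta:=\limsup_{n\to\infty}\int w\log\det Du_n\,\mathrm{d}z\le\log\det\bar A .$$

*Proof.* Write $x_n=x_0+\epsilon_nz$, so that $Du_n(z)\in K_{x_n}$. Let $\Lambda_x$ be a linear map on matrices that is $\mathrm{C}^1$ in $x$ near $x_0$. Integration by parts gives
$$\int w\,\Lambda_{x_n}(Du_n)\,\mathrm{d}z\ \to\ \Lambda_{x_0}(\bar A). \tag{4}$$
Indeed, a derivative falling on $\Lambda_{x_n}$ produces a factor $\epsilon_n$, and $\Lambda_{x_n}\to\Lambda_{x_0}$ uniformly on the support of $w$.

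Taking $\Lambda_x=\mathrm{id}-P_x$ shows that $\bar A\in L_{x_0}$. Taking for $\Lambda_x$ the right side of Lemma 7 (ii) shows that $\int w|\Pi_{x_n}Du_n|$ is bounded. The distance to a convex set is a convex function, so Lemma 7 (iii) gives
$$\mathrm{dist}\Bigl(\int w\,\Pi_{x_n}Du_n,\ C_{x_0}\Bigr)\le\int w\,\eta(x_n)\,|\Pi_{x_n}Du_n|\ \to\ 0 .$$
By (4) with $\Lambda_x=\Pi_x$ we have $\Pi_{x_0}\bar A\in C_{x_0}$. Since $\bar A-\Pi_{x_0}\bar A\in N_{x_0}$, it follows that $\bar A\in C_{x_0}$.

Next fix $h\in\mathscr{G}$, apply (1) with $A=Du_n(z)$ and $M=Dh(x_n)$, and integrate against $w$. By (4),
$$\beta\le\log\det M+\mathrm{tr}(M^{-1}\bar A)-m \tag{5}$$
for all $M\in K_{x_0}$. By (3), the function $\log\det$ and its derivatives along $L_{x_0}$ are invariant under translation by $N_{x_0}$. Thus (2) and (5) remain valid for $M\in K_{x_0}+N_{x_0}$.

Let $M_0$ be an interior point of $K_{x_0}$ in $L_{x_0}$. For $s>0$ the matrix $M=\bar A+sM_0$ lies in $K_{x_0}+N_{x_0}$, and
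$$\mathrm{tr}(M^{-1}\bar A)=m-s\,\mathrm{tr}(M^{-1}M_0)\le m .$$
Hence $\beta\le\log\det(\bar A+sM_0)$. Let $s\to0$. □

**Proposition 9.** The cone $C_{x_0}$ is admissible, and its dimension is at most $\dim\mathscr{G}-m$.

*Proof.* Only (A3) remains. Let $\det R>0$ and $Q=R^\top R\in\mathrm{Sym}_+(\Gamma)$, and let $q$ be the density of $N(0,Q^{-1})$. The distribution $N(x_0,n^{-2}Q^{-1})$ belongs to $\mathcal{N}(\Gamma)$. By a change of variables, there is $g_n\in\mathscr{G}$ such that $u_n(z)=g_n(x_0+z/n)$ satisfies
$$\mathrm{KL}(q\,\|\,p[u_n])\le\delta+1/n .$$
We have $p[u_n/2]=2^{-m}\exp(3|u_n|^2/8)\,p[u_n]$ and $\mathrm{KL}(q\|p[u_n/2])\ge0$. Therefore
$$\frac38\int q|u_n|^2\le\delta+1+m\log2 .$$
Pass to a subsequence along which $u_n$ converges weakly in $L^2(q)$ to some $u$.

Let $\chi$ be a smooth compactly supported function with values in $[0,1]$ that equals $1$ near the origin. Put $\chi_k(z)=\chi(z/k)$, $s_k=\int\chi_kq$ and $w_k=\chi_kq/s_k$. Jensen's inequality gives
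$$\int(1-\chi_k)\,q\log\frac{q}{p[u_n]}\ge(1-s_k)\log(1-s_k).$$
Consequently
$$\int w_k\Bigl(\log\det R-\frac{|Rz|^2}{2}+\frac{|u_n|^2}{2}-\log\det Du_n\Bigr)\le\frac{\delta+1/n-(1-s_k)\log(1-s_k)}{s_k}.$$
Let $n\to\infty$, using Lemma 8 and the weak lower semicontinuity of the norm. The matrix $A_k=-\int u(\nabla w_k)^\top$ lies in $C_{x_0}$, and
$$\log\det R-\frac12\int w_k|Rz|^2+\frac12\int w_k|u|^2-\log\det A_k\le\frac{\delta-(1-s_k)\log(1-s_k)}{s_k}.$$

As $k\to\infty$, we have $s_k\to1$ and $\nabla w_k/q\to-Qz$ in $L^2(q)$. Thus $A_k\to WR$, where $W=\int q\,u\,(Rz)^\top$. It follows that $WR\in C_{x_0}$, that $\det W>0$, and that
$$\frac12\Bigl(\int q|u|^2-m\Bigr)-\log\det W\le\delta .$$
The components of $Rz$ are orthonormal in $L^2(q)$. Bessel's inequality gives $|W|^2\le\int q|u|^2$, and hence $d(W)\le\delta$. □

## 4 Degeneration to triangular matrices

The set $\mathrm{Sym}_+(\Gamma)$ is invariant under rescaling of the variables. We use this to replace the cone by one in which the columns vary independently. For subspaces $U_1,\dots,U_m$ of $\mathbb{R}^m$ write
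$$[U_1,\dots,U_m]=\{A\mid Ae_i\in U_i\text{ for all }i\}.$$

**Lemma 10.** Among the admissible cones of least dimension there is one whose span has the form $[U_1,\dots,U_m]$.

*Proof.* Let $C$ be an admissible cone of least dimension, with span $L$. Put $S_n=\mathrm{diag}(n^{-1},n^{-2},\dots,n^{-m})$. Each cone $CS_n$ is admissible: (A1) and (A2) are clear, and (A3) follows by applying (A3) for $C$ to $RS_n^{-1}$.

Apply the Blaschke selection theorem to the intersections of these cones with the unit ball. Along the resulting subsequence, every cluster point of a sequence $A_n\in CS_n$ is also the limit of such a sequence. The set $C_\infty$ of these limits is a closed convex cone. Conditions (A1) and (A2) pass to the limit. So does (A3), because $\{d\le\delta\}$ is compact. Hence $C_\infty$ is admissible.

Define
$$U_i=\{Ae_i\mid A\in L,\ Ae_1=\dots=Ae_{i-1}=0\}.$$
Take a basis of each $U_i$, and for each basis vector $y$ take a matrix $A$ that produces it in this definition. These matrices form a basis of $L$, and $n^iAS_n\to ye_i^\top$. Thus a basis of $LS_n$ converges to a basis of $[U_1,\dots,U_m]$. This space therefore contains $C_\infty$ and has dimension $\dim L$. By minimality of $\dim L$, it is spanned by $C_\infty$. □

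Once the columns are independent, concavity forces triangularity.

**Lemma 11.** After a renumbering of the variables, the cone in Lemma 10 can be chosen to consist of lower triangular matrices.

*Proof.* Let $C$ be the cone of Lemma 10. By (A3) the determinant does not vanish identically on its span, so there is an interior point $M$ of $C$ with $\det M>0$. The space $U_i'=M^{-1}U_i$ contains $e_i$. For $i\ne j$, draw an arrow $i\to j$ if some vector of $U_i'$ has a nonzero $j$-th coordinate.

Suppose that there is a directed cycle, and let $i_1\to\dots\to i_k\to i_{k+1}=i_1$ be a shortest one. Then $k\ge2$, and there is no other arrow between its vertices. Choose $b_l\in U'_{i_l}$ whose $i_l$-th coordinate is $0$ and whose $i_{l+1}$-th coordinate is $1$. For small $s\in\mathbb{R}^k$ the matrix
$$A(s)=M\Bigl(I+\sum_{l=1}^ks_l\,b_le_{i_l}^\top\Bigr)$$
lies in $C$, and $\det A(s)=(1+(-1)^{k-1}s_1\cdots s_k)\det M$. Fix $s_3=\dots=s_k=\sigma>0$ small, and put $s_1=\tau$ and $s_2=(-1)^{k-1}\tau$. Then
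$$\log\det A(s)=\log\det M+\log(1+\sigma^{k-2}\tau^2).$$
This has a strict minimum at $\tau=0$, contradicting (A1).

We can therefore renumber the variables so that $i\to j$ implies $i<j$. Renumbering conjugates $C$ by a permutation matrix and relabels $\Gamma$ and $H$, which preserves admissibility. Now $M^{-1}C$ consists of lower triangular matrices. Write $M=OT$ with $O$ a rotation and $T$ lower triangular. The cone $O^\top C=TM^{-1}C$ is admissible and lower triangular, and its span is $[O^\top U_1,\dots,O^\top U_m]$. □

## 5 Proofs of the lower bounds

In the first two subsections, $C$ is the lower triangular admissible cone of Lemma 11 and $[U_1,\dots,U_m]$ is its span. By Proposition 9 and (A2),
$$\sum_{i=1}^m\dim U_i\le\dim\mathscr{G}-m,\qquad U_i\perp U_j\ \text{ if } i\neq j\text{ are non-adjacent in }H. \tag{6}$$

### 5.1 Fill-in

Define $\Gamma^+$ by joining $i<j$ whenever $\Gamma$ has a path from $i$ to $j$ whose inner vertices, if any, are all greater than $j$. This is the filled graph of Rose, Tarjan & Lueker (1976), and it contains $\Gamma$. Let $\mathrm{pa}(j)$ be the set of smaller neighbours of $j$ in $\Gamma^+$. Any two members of $\mathrm{pa}(j)$ are adjacent, as one sees by concatenating their paths to $j$. In a cycle of length at least four, the two neighbours of the largest vertex thus give a chord. Hence $\Gamma^+$ is chordal.

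**Lemma 12.** For every $j$ and every $i\in\mathrm{pa}(j)\cup\{j\}$, the space $U_i$ contains a vector $y=y^{(i,j)}$ with
$$y_1=\dots=y_{j-1}=0,\qquad |y_j|\ge\exp(-\delta)\,|y|>0 .$$

*Proof.* We first find lower triangular matrices $R_n$ with positive diagonal such that $R_n^\top R_n\in\mathrm{Sym}_+(\Gamma)$ and $R_ne_i\to e_j$. If $i=j$, take $R_n=I$. Otherwise let $i=v_0,v_1,\dots,v_k=j$ be a path as in the definition of $\Gamma^+$. Define $R_n$ by the Cholesky factorization
$$|R_nx|^2=(x_i+x_{v_1})^2+n\sum_{l=1}^{k-1}(x_{v_l}-x_{v_{l+1}})^2+\frac{|x|^2}{n}.$$

The minimum of this form over $x_{j+1},\dots,x_m$ equals $\sum_{l\le j}(R_nx)_l^2$. By the Cauchy–Schwarz inequality it is at least $(x_i+x_j)^2/(1+(k-1)/n)$. Setting the inner variables of the path equal to $x_j$ shows that it is at most $(x_i+x_j)^2+\mathrm{O}(1/n)$. Therefore
$$\sum_{l\le j}(R_nx)_l^2\to(x_i+x_j)^2 .$$
Only the term $l=j$ involves $x_j$. Comparing coefficients gives $(R_n)_{jj}\to1$ and $(R_n)_{ji}\to1$. Since $|R_ne_i|^2=1+1/n$, we obtain $R_ne_i\to e_j$.

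By (A3) there are $W_n$ with $d(W_n)\le\delta$ and $W_nR_n\in C$. They are lower triangular, and $W_nR_ne_i\in U_i$. A cluster point $W$ is lower triangular, has $d(W)\le\delta$, and satisfies $y:=We_j\in U_i$. The inequality $(t^2-1)/2\ge\log t$ gives
$$\delta\ge d(W)=\sum_{l=1}^m\Bigl(\frac{|We_l|^2-1}{2}-\log|W_{ll}|\Bigr)\ge\sum_{l=1}^m\log\frac{|We_l|}{|W_{ll}|}\ge\log\frac{|y|}{|y_j|}. \qquad\square$$

*Proof of Theorem 2 (i) and (ii).* Fix $i$. The vectors $y^{(i,j)}$, where $j=i$ or $j$ is a larger neighbour of $i$ in $\Gamma^+$, have their first nonzero coordinates in different places. They are therefore linearly independent. Summing over $i$ gives $\sum_i\dim U_i\ge m+\#\Gamma^+$, and (i) follows from (6).

Let $J$ be a nonempty clique of $\Gamma^+$ whose vertices are pairwise non-adjacent in $H$, and let $j=\max J$. Then $J\subset\mathrm{pa}(j)\cup\{j\}$. By (6) the vectors $y^{(i,j)}$, $i\in J$, are pairwise orthogonal. Bessel's inequality gives
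$$1=|e_j|^2\ge\sum_{i\in J}\frac{(e_j^\top y^{(i,j)})^2}{|y^{(i,j)}|^2}\ge|J|\exp(-2\delta).$$
This proves (ii). □

### 5.2 Cycles without a chord

Here we use the familiar rank-two extreme rays of the semidefinite cone of the four-cycle (see Agler et al. 1988).

*Proof of Theorem 2 (iii).* Suppose that the cycle $v_1,\dots,v_k$ of $\Gamma$, with $k\ge4$, has no chord in $H$. Put $V_l=U_{v_l}$ for $l=1,2,3$, and $V_4=U_{v_4}+\dots+U_{v_k}$. By (6), $V_1\perp V_3$ and $V_2\perp V_4$.

Fix $\theta\in(0,\pi/2)$ and write $c=\cos\theta$, $s=\sin\theta$ and $t_l=x_{v_l}$. Consider the quadratic form
$$f(x)=t_1^2+t_2^2+t_3^2+t_4^2+2c\,t_1t_2+2s\,t_2t_3+2c\,t_3t_4-2s\,t_kt_1 .$$
On the subspace $Z=\{x\mid t_4=\dots=t_k\}$ it equals
$$(t_1+ct_2-st_4)^2+(t_3+st_2+ct_4)^2 .$$
Thus $f(x)+|x|^2/n$ is positive definite on $Z$. For sufficiently large $\lambda_n$, the form
$$x^\top Q_nx=f(x)+\frac{|x|^2}{n}+\lambda_n\sum_{l=4}^{k-1}(t_l-t_{l+1})^2$$
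is then positive definite on $\mathbb{R}^m$, and $Q_n\in\mathrm{Sym}_+(\Gamma)$.

By (A3) there are $A_n\in C$ and a constant $\kappa>0$, independent of $n$, with
$$\kappa^{-1}x^\top Q_nx\le|A_nx|^2\le\kappa\,x^\top Q_nx .$$
The restrictions of $A_n$ to $Z$ are bounded. A cluster point $B:Z\to\mathbb{R}^m$ satisfies $\kappa^{-1}f(x)\le|Bx|^2\le\kappa f(x)$ on $Z$.

Put $a_l=Be_{v_l}$ for $l=1,2,3$, and $a_4=B(e_{v_4}+\dots+e_{v_k})$. Then $a_l\in V_l$ and $a_1\ne0$. On $Z$, the form $f$ vanishes at $(t_1,\dots,t_4)=(-c,1,-s,0)$ and $(1,-c,0,s)$. Hence
$$a_2=ca_1+sa_3,\qquad a_1=ca_2-sa_4 .$$
Let $\pi_1$ and $\pi_2$ be the orthogonal projections onto $V_1$ and $V_2$. Then $\pi_2a_1=ca_2$ and $\pi_1a_2=ca_1$. So $\cos^2\theta$ is an eigenvalue of $\pi_1\pi_2$ for every $\theta\in(0,\pi/2)$. This is impossible, since the matrix $\pi_1\pi_2$ does not depend on $\theta$. □

### 5.3 Gradient maps

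*Proof of Proposition 4.* We use the cone $C_{x_0}$ of Proposition 9. The matrices in $K_{x_0}$ are positive definite. If $M$ is positive definite and $B\neq0$ is symmetric, then $\det(M+tB)$ is not constant in $t$. By (3), $N_{x_0}=\{0\}$, so $C_{x_0}$ consists of positive semidefinite matrices. Since $\delta=0$, the matrix $W$ in (A3) is a rotation. Therefore $Q^{1/2}\in C_{x_0}$ for every $Q\in\mathrm{Sym}_+(\Gamma)$. In particular, $L_{x_0}$ contains all diagonal matrices.

Let $i\ne j$ and take a path $i=v_0,\dots,v_k=j$ in $\Gamma$. Put $B_l=e_{v_{l-1}}e_{v_l}^\top+e_{v_l}e_{v_{l-1}}^\top$. For small $t$ the matrix $(I+\sum_lt_lB_l)^{1/2}$ lies in $L_{x_0}$, and so do its Taylor coefficients. A walk that uses each edge of the path exactly once must run from one end to the other. The coefficient of $t_1\cdots t_k$ is therefore
$$\binom{1/2}{k}\bigl(e_ie_j^\top+e_je_i^\top\bigr)\neq0 .$$
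Hence $L_{x_0}$ is the space of all symmetric matrices. Its dimension is $m(m+1)/2$, and no two columns are orthogonal throughout it. Both claims follow from Lemma 6. □

## 6 Discussion

Within concave flat classes, the missing entry of Sei's table can be filled exactly for chordal graphs. For any other graph, a class that respects all the conditional independence relations has unbounded approximation error, already on normal distributions. If some relations are given up, sparse triangular maps achieve the least possible number of parameters.

The proof uses the whole model $\mathcal{N}(\Gamma)$, including nearly singular distributions and variances of very different sizes. It gives no lower bound for approximating a compact part of the model. It also uses the concavity and the conic extension in Definition 1, and we do not know whether either can be omitted. Finally, we do not know whether the inclusion $\Gamma^+\subset H$ in Theorem 2 (ii) can be obtained for every finite $\delta$.

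## A Choice of the base point

*Proof of Lemma 7.* The space $L_x$ is spanned by the matrices $Dh(x)$, $h\in\mathscr{G}$, which are $\mathrm{C}^1$ in $x$. Near a point where $\dim L_x$ is maximal, finitely many of them form a basis. Thus $P_x$ is $\mathrm{C}^1$ on some open ball.

On this ball, $L_x\cap N_x^\perp$ is spanned by the $\mathrm{C}^1$ fields $P_x\bigl((Dh(x)^{-1})^\top\bigr)$. Repeating the argument, we find a smaller ball $\Omega$ and maps $h_1,\dots,h_r$ whose fields form a basis at every point of the closure of $\Omega$. Then $\Pi_x$ is $\mathrm{C}^1$ on $\Omega$, which gives (i).

For $A\in L_x$, the inner products of $\Pi_xA$ with this basis are $\mathrm{tr}(Dh_k(x)^{-1}A)$. By compactness there is a constant $c$ with
$$|\Pi_xA|\le c\sum_{k=1}^r\bigl|\mathrm{tr}(Dh_k(x)^{-1}A)\bigr|,\qquad x\in\Omega,\ A\in L_x .$$
For $A\in K_x$ the traces are positive by (2). This gives (ii).

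For (iii) we use a standard category argument (cf. Fort 1951). For a fixed matrix $B$,
$$\mathrm{dist}(B,C_x)=\inf_{g,\,B'}\bigl|B-Dg(x)-(P_x-\Pi_x)B'\bigr|,$$
where $g$ ranges over $\mathscr{G}$ and $B'$ over all matrices. This is an infimum of continuous functions of $x\in\Omega$. It is therefore upper semicontinuous, and so it is continuous outside a set of first category. By Baire's theorem there is $x_0\in\Omega$ at which it is continuous for every rational $B$. These distances are $1$-Lipschitz in $B$, so
$$\eta(x):=\sup_{|B|\le1}\bigl|\mathrm{dist}(B,C_x)-\mathrm{dist}(B,C_{x_0})\bigr|\to0\qquad(x\to x_0).$$
Since $C_x$ and $C_{x_0}$ are cones, (iii) follows. □
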